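\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for accelerated proximal gradient descent\\
on the smoothed duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fercoq showed that convex-concave saddle point problems can be solved by running
the accelerated proximal gradient method on the self-centered smoothed gap
$G_\beta$, a weakly convex function, while $\beta$ decreases to 0. We give a short
and self-contained proof of his convergence theorem, for all admissible parameters
and with a slightly smaller bound. The proof follows $\beta G_\beta$, which can only
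decrease when $\beta$ does. The usual two-term potential of accelerated methods then
suffices, and weak convexity is handled by an induction that keeps the iterates in a
slowly growing ball.
\end{abstract}

\section{Introduction}

Since Nesterov's work on smoothing~\cite{Nes05}, a standard way to solve the problem
$\min_x\max_y f(x)+\langle Ax,y\rangle-g^*(y)$ has been to apply an accelerated
gradient method to a smooth approximation of it. Smoothing the duality gap extends
this approach to constrained problems~\cite{TFC18}. If the smoothing is centered at
the current point, one obtains the self-centered smoothed gap $G_\beta$
of~\cite{Fer23}, whose zeros are the saddle points for every value of $\beta$.

This function need not be convex. Fercoq~\cite{Fer25} nevertheless proved that
accelerated proximal gradient descent, with $\beta_k$ of order $1/k$, achieves
$G_{\beta_K}(z_K)\in O(K^{\bar c-1})$, where the user can make $\bar c>0$ as small as
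desired. This is Theorem~2 of~\cite{Fer25}, the central result of that paper, on which
its restarted method rests. Its proof, the only one we know of, uses a three-term
Lyapunov function. The contraction factor is a maximum of three rational functions of
$k$, and one of them involves an auxiliary constant found by solving a polynomial
inequality.

We show here that these computations can be dispensed with, for two reasons.
\begin{itemize}
\item The function $\beta\mapsto\beta G_\beta(z)$ is nondecreasing, and the smooth part
of $\beta G_\beta$ has curvature between $-\beta^2$ and $\|A\|^2$. At this scale, lowering
$\beta$ costs nothing and the step size is essentially constant.
\item The error due to negative curvature depends on two distances to a saddle point.
The usual potential bounds the first one. It also bounds the second, because the main
iterate is an average of the auxiliary ones.
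\end{itemize}
The resulting proof consists of Sections~\ref{sec:basic} and~\ref{sec:acc}, after the
change of units in Section~\ref{sec:problem}. It assumes only elementary convex analysis.
Sections~\ref{sec:pg} and~\ref{sec:restart}, on which it does not depend, treat the two
other algorithms of~\cite{Fer25}.

\paragraph{Other related works}
The self-centered gap is an instance of the regularized gap function, introduced for
variational inequalities by Fukushima~\cite{Fuk92}. Zhu and Marcotte~\cite{ZM93} minimized
that function for monotone problems while decreasing the regularization parameter.

The ingredients of our proof have precedents. The one-step estimate
(Lemma~\ref{lem:step}) is Tseng's~\cite{Tse08}, with the weak convexity terms computed
in~\cite{Fer25}. The monotonicity of $\beta G_\beta$ (Lemma~\ref{lem:mono}) is, in other
notation, a lemma of Karimi, Nutini and Schmidt on the proximal Polyak--\L{}ojasiewicz
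inequality~\cite[Lemma~1]{KNS16}. Using a potential to bound the distances that appear in
its own error terms is familiar from the study of inexact proximal gradient
methods~\cite{SLB11}. Our contribution is to combine these facts so that no contraction
factors have to be compared. We prove each of them in the form we need.

\section{Problem}\label{sec:problem}

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $g^*:\mathbb R^m\to\mathbb R\cup\{+\infty\}$
be proper, convex and lower semicontinuous, and let $A\neq0$ be a linear operator. We assume that
\[
\mathcal L(x,y)=f(x)+\langle Ax,y\rangle-g^*(y)
\]
has a nonempty set $\mathcal Z_*$ of saddle points, and we fix any $z^*\in\mathcal Z_*$.
For $z=(x,y)$, put $F(z)=f(x)+g^*(y)$ and $Mz=(-A^\top y,Ax)$. The operator $M$ is
skew-symmetric and $\|M\|=\|A\|$. For a pair $\beta=(\beta_x,\beta_y)$ of positive numbers, put
$\|z\|_\beta^2=\beta_x\|x\|^2+\beta_y\|y\|^2$. Operations on pairs are componentwise.
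The self-centered smoothed gap is
\[
G_\beta=F+h_\beta,\qquad
h_\beta(z)=\max_w\;\langle Mz,w\rangle-F(w)-\frac12\|z-w\|_\beta^2 .
\]
(The function $h_\beta$ is called $F^*_{\beta,M}$ in~\cite{Fer25}.) For $z=(x,y)$ and
$w=(x',y')$ in $\dom F$, let
\[
\Phi(z,w)=F(z)-F(w)+\langle Mz,w\rangle=\mathcal L(x,y')-\mathcal L(x',y),
\]
so that $G_\beta(z)=\max_w\Phi(z,w)-\frac12\|z-w\|_\beta^2$. Since $\Phi(z,z)=0$ and
$\Phi(z^*,\cdot)\le0$, we have
\[
G_\beta\ge0\qquad\text{and}\qquad G_\beta(z^*)=0 .
\]

We study Algorithm~\ref{alg}, which is Algorithm~2 of~\cite{Fer25} with the proximal step
written as a minimization. We always take $\theta_0=1$ and $\theta_k\in(0,1]$. Hence, for
$k\ge1$, the point $z_k$ is a convex combination of $\bar z_1,\dots,\bar z_k$, and in
particular it belongs to $\dom F$. The step sizes are those of~\cite{Fer25}:
\begin{equation}\label{eq:steps}
\gamma_{x,k}=\frac{\beta_{y,k}}{\|A\|^2+2\beta_{x,k}\beta_{y,k}},\qquad
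\gamma_{y,k}=\frac{\beta_{x,k}}{\|A\|^2+2\beta_{x,k}\beta_{y,k}} .
\end{equation}

\begin{algorithm}[ht]
\begin{align*}
&\bar z_0=z_0\in\mathbb R^n\times\mathbb R^m\\
&\text{for }k=0,1,2,\dots\\
&\qquad\hat z_k=(1-\theta_k)z_k+\theta_k\bar z_k\\
&\qquad\bar z_{k+1}=\argmin_u\;F(u)+\langle\nabla h_{\beta_k}(\hat z_k),u\rangle
   +\frac{\theta_k}{2}\|u-\bar z_k\|^2_{\gamma_k^{-1}}\\
&\qquad z_{k+1}=(1-\theta_k)z_k+\theta_k\bar z_{k+1}
\end{align*}
\caption{Accelerated proximal gradient descent on $G_{\beta_k}$}\label{alg}
\end{algorithm}

\paragraph{Change of units}
In all the results below, the ratio $\omega^2=\beta_{x,k}/\beta_{y,k}$ is independent of $k$.
Let $s_k=\sqrt{\beta_{x,k}\beta_{y,k}}$ and $\tilde z=(\omega^{1/2}x,\omega^{-1/2}y)$. Then
\[
\langle Ax,y\rangle=\langle A\tilde x,\tilde y\rangle,\qquad
\|z\|_{\beta_k}^2=s_k\|\tilde z\|^2,\qquad
\|z\|_{\gamma_k^{-1}}^2=\frac{\|A\|^2+2s_k^2}{s_k}\|\tilde z\|^2 .
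\]
In the variable $\tilde z$, we thus have the same gap and the same algorithm, with the same
operator $A$ and with both smoothing parameters equal to $s_k$. We may therefore treat
$\beta_k$ and $\gamma_k$ as positive scalars, which we do in Sections~\ref{sec:basic}
and~\ref{sec:pg} and in the proof of Theorem~\ref{thm:acc}. Then \eqref{eq:steps} reads
\begin{equation}\label{eq:ell}
\ell_k:=\frac{\beta_k}{\gamma_k}=\|A\|^2+2\beta_k^2 .
\end{equation}

\section{Basic properties}\label{sec:basic}

We first bound the curvature of $h_\beta$ from both sides.

\begin{proposition}\label{prop:curv}
The function $h_\beta$ is differentiable and, for all $z$ and $d$,
\[
-\frac\beta2\|d\|^2\le h_\beta(z+d)-h_\beta(z)-\langle\nabla h_\beta(z),d\rangle
\le\frac{\|A\|^2}{2\beta}\|d\|^2 .
\]
\end{proposition}
\begin{proof}
Let $\psi(z,w)$ be the expression maximized in the definition of $h_\beta(z)$. Let $w$ be its
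maximizer and put $p=-Mw+\beta(w-z)$. Expanding the square gives, for every vector $v$,
\[
\psi(z+d,w+v)=\psi(z,w+v)+\langle p,d\rangle+\langle Md+\beta d,v\rangle-\frac\beta2\|d\|^2 .
\]
Taking $v=0$ gives the lower bound, with $p$ in place of the gradient. By strong concavity,
$\psi(z,w+v)\le h_\beta(z)-\frac\beta2\|v\|^2$. Maximizing over $v$ and using
$\langle Md,d\rangle=0$, we get
\[
h_\beta(z+d)-h_\beta(z)-\langle p,d\rangle
\le\frac{\|Md+\beta d\|^2}{2\beta}-\frac\beta2\|d\|^2=\frac{\|Md\|^2}{2\beta}.
\]
Together, the two bounds show that $p=\nabla h_\beta(z)$.
\end{proof}

The next lemma is the reason for multiplying the gap by $\beta$.

\begin{lemma}\label{lem:mono}
If $0<\beta'\le\beta$, then $\beta'G_{\beta'}(z)\le\beta G_\beta(z)$ for all $z\in\dom F$.
\end{lemma}
\begin{proof}
Let $s=\beta'/\beta$ and $w\in\dom F$. The function $\Phi(z,\cdot)$ is concave and vanishes at
$z$. Hence
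\[
G_\beta(z)\ge\Phi\big(z,z+s(w-z)\big)-\frac{\beta s^2}{2}\|w-z\|^2
\ge s\Big(\Phi(z,w)-\frac{\beta'}2\|w-z\|^2\Big),
\]
and it remains to maximize over $w$.
\end{proof}

Finally, we describe the effect of one iteration.

\begin{lemma}\label{lem:step}
Write $(\theta,\beta,\gamma)=(\theta_k,\beta_k,\gamma_k)$. For all $u\in\dom F$,
\begin{multline*}
G_\beta(z_{k+1})\le(1-\theta)G_\beta(z_k)+\theta G_\beta(u)
+\frac{\theta^2}{2\gamma}\big(\|\bar z_k-u\|^2-\|\bar z_{k+1}-u\|^2\big)\\
+\frac{\beta\theta}{2}\big((1-\theta)\|z_k-u\|^2+\theta\|\bar z_k-u\|^2\big),
\end{multline*}
where terms with the factor $1-\theta$ are absent if $\theta=1$.
\end{lemma}
\begin{proof}
Consider the convex function
$m(w)=F(w)+h_\beta(\hat z_k)+\langle\nabla h_\beta(\hat z_k),w-\hat z_k\rangle$.
We use in turn the upper bound of Proposition~\ref{prop:curv} with $\|A\|^2/\beta\le1/\gamma$ and
$z_{k+1}-\hat z_k=\theta(\bar z_{k+1}-\bar z_k)$, the convexity of $m$, and the fact that
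$\bar z_{k+1}$ minimizes the $\frac\theta\gamma$-strongly convex function
$m+\frac{\theta}{2\gamma}\|\cdot-\bar z_k\|^2$:
\begin{align*}
G_\beta(z_{k+1})&\le m(z_{k+1})+\frac{\theta^2}{2\gamma}\|\bar z_{k+1}-\bar z_k\|^2\\
&\le(1-\theta)m(z_k)+\theta\Big(m(\bar z_{k+1})+\frac{\theta}{2\gamma}\|\bar z_{k+1}-\bar z_k\|^2\Big)\\
&\le(1-\theta)m(z_k)+\theta m(u)+\frac{\theta^2}{2\gamma}\big(\|\bar z_k-u\|^2-\|\bar z_{k+1}-u\|^2\big).
\end{align*}
The lower bound of Proposition~\ref{prop:curv} says that
$m\le G_\beta+\frac\beta2\|\cdot-\hat z_k\|^2$. We apply it at $z_k$ and at $u$. Since
$(1-\theta)z_k+\theta u-\hat z_k=\theta(u-\bar z_k)$, the variance identity gives
\[
(1-\theta)\|z_k-\hat z_k\|^2+\theta\|u-\hat z_k\|^2
=\theta(1-\theta)\|z_k-u\|^2+\theta^2\|\bar z_k-u\|^2 .\qedhere
\]
\end{proof}

\section{Proximal gradient algorithm}\label{sec:pg}

When $\theta_k=1$ for all $k$, we have $\hat z_k=\bar z_k=z_k$, and Algorithm~\ref{alg} is the
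plain proximal gradient method. Lemma~\ref{lem:mono} shows that it is a descent method for
$\beta G_\beta$, even though $\beta$ varies.

\begin{theorem}\label{thm:pg}
Let $b>0$, $0<q<1$, $\theta_k=1$ and $\beta_k=\|A\|\sqrt{q/(k+b)}$. Then for all $k\ge0$,
\[
G_{\beta_{k+1}}(z_{k+1})\le
\frac{e^{(q+1/2)/b}\,(\|A\|^2+2\beta_0^2)\,\|z_0-z^*\|^2}{2\beta_k\sum_{l=0}^k(1+l/b)^{-q}}
\in O(k^{q-1/2}).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step} with $u=z^*$ gives
\[
2\gamma_lG_{\beta_l}(z_{l+1})+\|z_{l+1}-z^*\|^2\le(1+\gamma_l\beta_l)\|z_l-z^*\|^2 .
\]
Dividing by $P_l=\prod_{j=0}^l(1+\gamma_j\beta_j)$ and summing, we get
$\sum_{l=0}^k2\gamma_lG_{\beta_l}(z_{l+1})/P_l\le\|z_0-z^*\|^2$.
For $l\ge1$, Lemma~\ref{lem:step} with $u=z_l$ gives $G_{\beta_l}(z_{l+1})\le G_{\beta_l}(z_l)$.
Alternating this inequality with Lemma~\ref{lem:mono}, we obtain for $0\le l\le k$
\[
\gamma_lG_{\beta_l}(z_{l+1})\ge\frac{\beta_lG_{\beta_l}(z_{l+1})}{\ell_0}
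\ge\frac{\beta_{k+1}G_{\beta_{k+1}}(z_{k+1})}{\ell_0}.
\]
Finally, $\gamma_j\beta_j\le q/(j+b)$ yields $P_l\le e^{q/b}(1+l/b)^q$, and
$\beta_k/\beta_{k+1}\le e^{1/(2b)}$.
\end{proof}

Theorem~1 of~\cite{Fer25} concerns $b\approx4.45$ and $q=p'/(b+p')$; its proof takes
$q=bp'/(b+p')$ and requires $0<p'<1$. In both cases $q\le p'$ and $e^{(q+1/2)/b}\le e$. In place
of our sum, that theorem has an expression which is, by its construction, at most
$\sum_{l=0}^k(1+l/b)^{-p'}$. So its bound follows from ours whenever that expression is positive.

\section{Accelerated proximal gradient descent}\label{sec:acc}

We come to the main result. Its last inequality is Theorem~2 of~\cite{Fer25}. The assumption
$\bar c<1$ made there is needed only for the bound to tend to 0.

\begin{theorem}\label{thm:acc}
Let $b\ge t\ge2$ and $\beta_0=(\beta_{x,0},\beta_{y,0})\in(0,\infty)^2$. Run Algorithm~\ref{alg} with
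$\theta_k=\frac{t}{k+t}$, $\beta_k=\frac{\beta_0b}{k+b}$ and the step sizes~\eqref{eq:steps}, and put
$\bar c=\frac{\beta_{x,0}\beta_{y,0}b^2}{t\|A\|^2}$. Then for all $K\ge1$,
\[
G_{\beta_K}(z_K)\le\frac{b}{2(K+b-2)}\Big(\frac{K+b-1}{b}\Big)^{\bar c}\|z_0-z^*\|^2_{\gamma_0^{-1}+\beta_0}
\le\frac{b}{2(K+b-2)^{1-\bar c}}\|z_0-z^*\|^2_{\gamma_0^{-1}+\beta_0}.
\]
\end{theorem}
\begin{proof}
The change of units of Section~\ref{sec:problem} preserves $\bar c$ and all three members of the
inequality, so we take $\beta_k$ scalar. With $\ell_k$ as in~\eqref{eq:ell}, define for $k\ge1$
\[
V_k=\frac{2\beta_kG_{\beta_k}(z_k)}{\theta_{k-1}^2}+\ell_k\|\bar z_k-z^*\|^2 .
\]
Take $u=z^*$ in Lemma~\ref{lem:step} and multiply by $2\beta_k/\theta_k^2$. By Lemma~\ref{lem:mono} and
$\ell_{k+1}\le\ell_k$, we get
\[
V_{k+1}\le\frac{1-\theta_k}{\theta_k^2}\,2\beta_kG_{\beta_k}(z_k)+\ell_k\|\bar z_k-z^*\|^2
+\frac{\beta_k^2}{\theta_k}\big((1-\theta_k)\|z_k-z^*\|^2+\theta_k\|\bar z_k-z^*\|^2\big).
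\]
For $k=0$, this says that $V_1\le R_1:=\beta_0\|z_0-z^*\|^2_{\gamma_0^{-1}+\beta_0}$.
For $k\ge1$, we have $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, because $k(k+t)\le(k+t-1)^2$ when
$t\ge2$. Therefore
\begin{equation}\label{eq:rec}
V_{k+1}\le V_k+\frac{\beta_k^2}{\theta_k}\max\big(\|z_k-z^*\|^2,\|\bar z_k-z^*\|^2\big).
\end{equation}

We claim that for all $k\ge1$,
\begin{equation}\label{eq:claim}
V_k\le R_k:=R_1\prod_{j=1}^{k-1}\Big(1+\frac{\beta_j^2}{\theta_j\|A\|^2}\Big).
\end{equation}
Suppose that this holds up to $k$. For $1\le j\le k$, we have
$\|A\|^2\|\bar z_j-z^*\|^2\le V_j\le R_k$. So $\bar z_1,\dots,\bar z_k$ lie in the ball with center $z^*$
and squared radius $R_k/\|A\|^2$, and so does their convex combination $z_k$. Then \eqref{eq:rec} gives
$V_{k+1}\le R_{k+1}$, which proves the claim.

It remains to insert the parameters. Since $t\le b$, we have
$\frac{\beta_j^2}{\theta_j\|A\|^2}=\bar c\,\frac{j+t}{(j+b)^2}\le\frac{\bar c}{j+b}$ and
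$\theta_{K-1}\le\frac{b}{K+b-1}$. Thus
\[
\frac{R_K}{R_1}\le\exp\Big(\sum_{j=1}^{K-1}\frac{\bar c}{j+b}\Big)\le\Big(\frac{K+b-1}{b}\Big)^{\bar c}
\qquad\text{and}\qquad
\frac{\theta_{K-1}^2\beta_0}{\beta_K}\le\frac{b(K+b)}{(K+b-1)^2}\le\frac{b}{K+b-2}.
\]
The first inequality of the theorem now follows from
$G_{\beta_K}(z_K)\le\theta_{K-1}^2R_K/(2\beta_K)$, and the second from
$(K+b-1)/b\le K\le K+b-2$.
\end{proof}

The proof of~\eqref{eq:claim} works for any positive nonincreasing sequence $(\beta_k)$. Here are two
examples with $t=2$.
\begin{itemize}
\item If $\beta_k=\|A\|/((k+2)\ln(k+2))$, the product in~\eqref{eq:claim} converges. The iterates are
then bounded and $G_{\beta_K}(z_K)\in O(\ln(K)/K)$.
\item If $K$ is fixed in advance and $\beta_k=\|A\|/K$ for all $k$, the product is at most
$\exp\big(\frac{(K-1)(K+4)}{4K^2}\big)\le\sqrt e$. This gives
$G_{\|A\|/K}(z_K)\le2\sqrt e\,\|A\|\,\|z_0-z^*\|^2/K$.
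\end{itemize}

\section{Restarted accelerated proximal gradient}\label{sec:restart}

For completeness, we recall how Theorem~\ref{thm:acc} gives the rates of the restarted method; the
argument is that of~\cite[Theorem~3]{Fer25}. Suppose that $\Delta=G_{\beta_0}(z_0)$ is finite and
positive. Stage $s=0,1,\dots$ runs Algorithm~\ref{alg} afresh from the current point, with the
parameters of Theorem~\ref{thm:acc}, until $G_{\beta_0}\le2^{-s-1}\Delta$.

\begin{theorem}
Assume that $\bar c<1$ and that $G_{\beta_0}\ge\frac\eta p\dist(\cdot,\mathcal Z_*)^p$ for some
$p\ge2$ and $\eta>0$. Let $\Gamma$ be the larger component of $\gamma_0^{-1}+\beta_0$. Then stage $s$
takes at most $\max(1,\lceil2-b+C_s\rceil)$ iterations, where
\[
C_s=\Big(b\,\Gamma\,(p/\eta)^{2/p}\,(2^s/\Delta)^{1-2/p}\Big)^{\frac1{1-\bar c}} .
\]
Hence the number of iterations needed to reach $G_{\beta_0}\le\epsilon$ is $O(\log(1/\epsilon))$ if $p=2$,
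and $O\big(\epsilon^{-\frac{1-2/p}{1-\bar c}}\big)$ if $p>2$.
\end{theorem}
\begin{proof}
Stage $s$ starts within distance $(2^{-s}\Delta p/\eta)^{1/p}$ of $\mathcal Z_*$. By
Theorem~\ref{thm:acc}, its $N$th iterate $z$, for $N\ge1$, satisfies
\[
G_{\beta_0}(z)\le G_{\beta_N}(z)\le\frac{b\,\Gamma\,(2^{-s}\Delta p/\eta)^{2/p}}{2(N+b-2)^{1-\bar c}} .
\]
This is at most $2^{-s-1}\Delta$ once $N+b-2\ge C_s$. We conclude by summing over the first
$\lceil\log_2(\Delta/\epsilon)\rceil$ stages.
\end{proof}

\section{Conclusion}

Once the self-centered smoothed gap is multiplied by its smoothing parameter, the method
of~\cite{Fer25} can be analyzed with the same potential as in the convex case. The whole cost of
nonconvexity is the product in~\eqref{eq:claim}. It grows at most like $K^{\bar c}$ for the schedule
of~\cite{Fer25} and stays bounded when $\beta_k$ decreases slightly faster. We leave open whether the
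factor $K^{\bar c}$ is necessary for the original schedule.

\begin{thebibliography}{KNS16}

\bibitem[Fer23]{Fer23}
O.~Fercoq.
\newblock Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient.
\newblock {\em Open Journal of Mathematical Optimization}, 4:1--34, 2023.

\bibitem[Fer25]{Fer25}
O.~Fercoq.
\newblock Proximal gradient descent on the smoothed duality gap to solve saddle point problems.
\newblock arXiv:2511.03442, 2025.

\bibitem[Fuk92]{Fuk92}
M.~Fukushima.
\newblock Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems.
\newblock {\em Mathematical Programming}, 53:99--110, 1992.

\bibitem[KNS16]{KNS16}
H.~Karimi, J.~Nutini, and M.~Schmidt.
\newblock Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
\newblock In {\em ECML PKDD}, 2016. arXiv:1608.04636, Appendix~E.

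\bibitem[Nes05]{Nes05}
Yu.~Nesterov.
\newblock Smooth minimization of non-smooth functions.
\newblock {\em Mathematical Programming}, 103:127--152, 2005.

\bibitem[SLB11]{SLB11}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
\newblock Convergence rates of inexact proximal-gradient methods for convex optimization.
\newblock In {\em Advances in Neural Information Processing Systems}, 2011. arXiv:1109.2415.

\bibitem[TFC18]{TFC18}
Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher.
\newblock A smooth primal-dual optimization framework for nonsmooth composite convex minimization.
\newblock {\em SIAM Journal on Optimization}, 28(1):96--134, 2018.

\bibitem[Tse08]{Tse08}
P.~Tseng.
\newblock On accelerated proximal gradient methods for convex-concave optimization.
\newblock Manuscript, 2008.

\bibitem[ZM93]{ZM93}
D.~L. Zhu and P.~Marcotte.
\newblock Modified descent methods for solving the monotone variational inequality problem.
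\newblock {\em Operations Research Letters}, 14(2):111--120, 1993.

\end{thebibliography}

\end{document}
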